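# Sketching Hamming Distance with Free Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

To compare sequences in an evolutionary tree, Andoni, Braverman and Hassidim used a hybrid of Hamming distance and edit distance: $\gamma$ insertions and deletions are free, and the remaining substitutions are counted. We ask whether this distance can be estimated after each sequence has been compressed on its own, and show that it can. For arbitrary sequences of length at most $N$ over an alphabet of polynomial size, sketches of $O(\gamma^4\epsilon^{-2}\,\mathrm{polylog}\,N)$ bits, computed with shared randomness, give the distance within a factor $1\pm\epsilon$ with high probability. The size does not depend on the number of substitutions, whereas exact edit distance sketches grow at least linearly in that number. The factor $\epsilon^{-2}$ is necessary, and over large alphabets so is a polynomial dependence on $\gamma$. The proof has two main ingredients:

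1. An analysis of the subsampled random walk embedding, in which a substitution is charged only a small fraction of the price of an indel.
2. A stable code for the cost of aligning a sequence with itself, which lets the decoder evaluate alignments that the walk never visits.

## 1 Introduction

Distance methods build a phylogenetic tree from pairwise comparisons of sequences. If all mutations are substitutions, the natural comparison is Hamming distance. Insertions and deletions (*indels*) are rarer than substitutions, but one indel shifts everything after it, and can make two nearly identical sequences look unrelated.

Andoni, Braverman and Hassidim [ABH10] dealt with this by using a *hybrid distance*. Let $H_g(x,y)$ be the least Hamming distance between $y$ and a sequence of length $|y|$ obtained from $x$ by at most $g$ indels. Their algorithm identifies siblings by means of
$$\mathrm d_{\mathrm{ed}}(x,y,\gamma)=-\log\bigl(1-2H_\gamma(x,y)/|x|\bigr),$$
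which they define when $H_\gamma(x,y)\le |x|/4$.

Hamming distance has another useful property: it can be *sketched*. A sketching scheme has three parts.

1. Shared randomness: a public random string is drawn, independently of the sequences.
2. Encoding: each sequence is mapped to a short sketch, with no access to any other sequence.
3. Decoding: the distance is estimated from two sketches, with no access to either sequence.

For Hamming distance, $O(\epsilon^{-2}\log N)$ bits give relative error $\epsilon$ [AMS99, KOR00]. A collection of long aligned genomes can therefore be replaced by a collection of short summaries. We ask whether this property survives when a few indels are free.

The question would be easy if the decoder held $y$. It could take a Hamming sketch of $x$ with failure probability $N^{-O(\gamma)}$, and try every way of applying $\gamma$ indels to $y$. Our decoder holds neither sequence, and neither encoder knows where the indels are.

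### 1.1 Related Work

The closest work concerns exact sketches for edit distance at most $k$. Belazzougui and Zhang [BZ16] gave the first such sketch of size $\mathrm{poly}(k,\log N)$. The dependence on $k$ was reduced to $k^3$ in [JNW21] and to $k^2$ in [KPS21, BK23]. Koucký and Saks [KS24] reached $k\cdot 2^{O(\sqrt{\log N\log\log N})}$, and $\Omega(k)$ is necessary [JNW21]. These results do not answer our question, for two reasons.

1. The parameter $k$ counts substitutions as well as indels. With $D$ substitutions the sketches need $\Omega(D)$ bits. Storing a random sample of the sites instead needs about $N/D$ bits. For $D=\sqrt N$ both approaches need about $\sqrt N$ bits, even when $\gamma=2$.
2. An optimal edit distance alignment need not respect the budget of $\gamma$ indels.

Short approximate sketches for edit distance follow from the embedding of Ostrovsky and Rabani into $\ell_1$ [OR07]. It loses a factor $2^{O(\sqrt{\log N\log\log N})}$, and a recent preprint shows that embeddings into $\ell_1$ cannot avoid a loss of this order [Ope26].

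Goldenberg, Kociumaka, Krauthgamer and Saha [GKKS23] studied the running time of alignment with separate budgets for indels and substitutions. They also studied the weighted edit distance
$$\mathrm{ED}_a(x,y)=\min_g\bigl(g+H_g(x,y)/a\bigr),\qquad a\ge1 .$$
They estimate substitutions by sampling, as we do, but their algorithms have access to both sequences. In phylogenetics, the block signatures of [DR13, GZ19] are computed from one sequence at a time, but their guarantees assume random sequences and random mutations.

We borrow several tools. Our walk is the subsampled version, due to Kociumaka and Saha [KS20], of the walk of Chakraborty, Goldenberg and Koucký [CGK16]. It was introduced to save time, and was analyzed in terms of the total number of edits. We also use mismatch recovery sketches [PL07, CKP19], and the idea of tagging data in a tree with fingerprints so that the data is revealed where the fingerprints differ [BZ16, BK23, KS24].

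### 1.2 Our Results

The main theorem holds for worst case sequences, and does not relax the number of indels.

**Theorem 1.1** *Let $N\ge2$ and $\gamma\ge1$ be integers, let $0<\epsilon\le1/2$ and $0<\eta\le1/3$, and let the alphabet have size $N^{O(1)}$. There is a sketching scheme with shared randomness and sketches of*
$$O\bigl(\gamma^4\epsilon^{-2}\log(1/\eta)\,\mathrm{polylog}\,N\bigr)$$
*bits with the following guarantee. For any $x,y$ of length at most $N$, with probability at least $1-\eta$ the decoder outputs numbers satisfying*
$$(1-\epsilon)H_g(x,y)\le \hat H_g\le(1+\epsilon)H_g(x,y)\qquad\text{for all }0\le g\le\gamma .$$
*Encoding and decoding take polynomial time. Given read access to the shared random string, the encoder makes one pass over its sequence, and its memory obeys the same bound as the sketch.*

For polylogarithmic $\gamma$ and $1/\epsilon$ the sketches have polylogarithmic size. We know of no earlier sketch of size $N^{o(1)}$ for this problem, even with $\gamma=2$ and small constant $\epsilon$.

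The sketches give $\mathrm d_{\mathrm{ed}}(x,y,\gamma)$ within a factor $1\pm4\epsilon$ wherever it is defined. Indeed, $-\ln(1-2u)$ is at least $2u$ and has derivative at most $8$ on $[0,3/8]$. They also give $\mathrm{ED}_a(x,y)$ within a factor $1\pm\epsilon$ for every $a$ at which some optimal alignment has at most $\gamma$ indels. This covers all $a$ with $\mathrm{ED}_a(x,y)\le\gamma$.

Our analysis of the walk yields an embedding as well. The case $a=1$ is the theorem of [CGK16].

**Theorem 1.2** *There are absolute constants $c_1,c_2>0$ such that for every $a\ge1$ there is a random map $f:\Sigma^N\to(\Sigma\cup\{\perp\})^{200N}$ with the following property. For any $x,y\in\Sigma^N$ with $\mathrm{ED}_a(x,y)=k$, with probability at least $0.9$,*
$$c_1k\le H_0(f(x),f(y))/a\le c_2\,k(1+k).$$

Standard reductions show that both parameters in Theorem 1.1 must appear.

**Proposition 1.3** *If $\gamma\le N$, $\epsilon^{-2}\le N$ and the alphabet has at least $2\gamma$ letters, then any scheme with the guarantee of Theorem 1.1 uses $\Omega(\gamma+\epsilon^{-2})$ bits.*

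We do not determine the right exponent of $\gamma$, and our decoder returns distances rather than alignments. The result is of use for long sequences. In the setting of [ABH10] the sequences are already shorter than our sketches.

## 2 Preliminaries

The notation $\tilde O$ hides powers of $\log N$, and $[\,\cdot\,]$ is the indicator of a condition. Sites are numbered from $0$. We put $x[i]=\perp$ for every integer $i$ outside the sequence, where $\perp\notin\Sigma$. Throughout, $\Delta=|y|-|x|$.

An alignment of the pair $(x,y)$ is a *path* through states $(i,\sigma)$. We call $i$ the *row*, $\sigma$ the *diagonal* and $i+\sigma$ the *column*. There are three moves.

1. A match $(i,\sigma)\to(i+1,\sigma)$, which costs $[x[i]\ne y[i+\sigma]]$.
2. A deletion $(i,\sigma)\to(i+1,\sigma-1)$, which is an indel and costs nothing.
3. An insertion $(i,\sigma)\to(i,\sigma+1)$, which is an indel and costs nothing.

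A path matches each row and each column at most once. A row is *costly* if the path leaves it by a match of cost $1$. The distance $H_g(x,y)$ is the least cost of a path from $(0,0)$ to $(|x|,\Delta)$ with at most $g$ indels. It is infinite if $g<|\Delta|$, and at most $N$ otherwise.

**Claim 2.1** *The value of $H_g(x,y)$ is unchanged if the endpoint is replaced by $(n,\Delta)$, for any $n\ge|x|$.*

*Proof:* A path to $(|x|,\Delta)$ extends at no cost by matching blanks. Conversely, stop a path to $(n,\Delta)$ at its first state in row $|x|$ or in column $|y|$, and let $\sigma$ be the diagonal of that state. The discarded part contains at least $|\sigma-\Delta|$ indels. Exactly that many insertions or deletions lead from the stopping state to $(|x|,\Delta)$. ∎

**Fact 2.2** (see [PL07, CKP19]) *Consider vectors whose length and alphabet size are at most $n$. For every $K\le n$ there is a deterministic summary of $O(K\log n)$ bits with the following property. If two vectors differ in at most $K$ places, then these places, and both values at each of them, can be found from the summaries in polynomial time.*

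The summary of $u$ consists of $\sum_i u_i i^j$ and $\sum_i u_i^2 i^j$ for $0\le j<2K$, modulo an odd prime larger than $n$. Syndrome decoding recovers $u_i-u_i'$ and $u_i^2-u_i'^2$, which determine both values when they differ. The summary can be accumulated one coordinate at a time.

## 3 Overview of Techniques

Suppose we know a number $D$ with $H_\gamma(x,y)\le D$, and want additive error $O(\epsilon D)$. Think of $D$ as much larger than $\gamma$.

The first step is to synchronize the encoders. Each moves a pointer along its sequence. At a $\gamma/D$ fraction of the steps, it uses the current letter to decide whether to pause. Only $O(\gamma)$ substitutions are read at such steps, so all the substitutions together disturb the pointers about as much as the indels do. The two pointers trace an alignment with $O(\gamma^2)$ indels and $O(\gamma D)$ substitutions.

This alignment is far from optimal. The optimal one may run along other diagonals, and in a repetitive region it may change diagonals at a place where the pointers notice nothing. The decoder must therefore evaluate paths that the pointers never followed.

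To this end it cuts the walk into $\tilde O(\gamma^2/\epsilon)$ pieces. Each piece is either very short, or is one on which $x$ agrees with a shift of $y$ at all but $\epsilon D/\gamma$ sites. On a piece of the second kind, aligning $x$ with $y$ costs nearly the same as aligning $y$ *with itself*. The encoder of $y$ can tabulate these costs alone. It does not know the pieces, so it makes a table for every dyadic interval of time.

There are two obstacles. The first is that Fact 2.2 needs almost all entries of the two encoders' tables to be identical, while $D$ scattered substitutions can change a great many of them slightly. We give a sparse randomized code for the tables which rarely changes under a small perturbation.

The second is that an error of $\epsilon D/\gamma$ in every piece is too much. However, a path has indels in at most $\gamma$ pieces, and we use the tables only there. Elsewhere we use an unbiased estimate from a random sample of the rows.

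Section 4 analyzes the walk. Section 5 defines the sketch, and Section 6 bounds the number of entries on which the encoders disagree. Section 7 describes the decoder and proves Theorem 1.1. Sections 8 and 9 prove Theorem 1.2 and Proposition 1.3.

## 4 Slips and Mismatches

Fix $0<\lambda\le1$. For each $t\ge0$, independently, draw a shared function $h_t:\Sigma\cup\{\perp\}\to\{0,1\}$. With probability $\lambda$ it is uniformly random, and otherwise it is the constant $1$. Define the pointers by $p_t=q_t=t$ for $t\le0$, and by
$$p_{t+1}=p_t+h_t(x[p_t]),\qquad q_{t+1}=q_t+h_t(y[q_t])$$
for $t\ge0$. Whatever the past, each pointer advances with probability $1-\lambda/2\ge1/2$.

The *offset* is $\delta_t=q_t-p_t$. Step $t$ is a *mismatch* if $x[p_t]\ne y[q_t]$, and a *slip* if $\delta_{t+1}\neq\delta_t$. Only a mismatch can be a slip. At a mismatch, given the past, the offset changes by $+1$ or by $-1$ with probability $\lambda/4$ each.

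**Lemma 4.1** *There is an absolute integer constant $C_0$ with the following property. Let $\gamma\ge1$ and $\lambda H_\gamma(x,y)\le\gamma$. Run the walk for any fixed number of steps, and let $J$ and $m$ be the numbers of slips and mismatches. With probability at least $0.98$,*
$$\max_t|\delta_t|\le C_0\gamma,\qquad J\le C_0\gamma^2,\qquad \lambda m\le C_0\gamma^2 .$$

*Proof:* Take a path attaining $H_\gamma(x,y)$ and continue it forever along diagonal $\Delta$. Let $\tau(i)$ be the diagonal from which it leaves row $i$. Then
$$|\tau(0)|+\sum_{i\ge0}|\tau(i+1)-\tau(i)|\le\gamma. \tag{1}$$
Call row $i$ *bad* if $x[i]\ne y[i+\tau(i)]$. A bad row is costly or deleted, so there are at most $H_\gamma(x,y)+\gamma$ bad rows.

Let $Z_t=\delta_t-\tau(p_t)$, and let $R$ count the slips that occur when $Z_t=0$. At such a slip, row $p_t$ is bad. The pointer spends at most two steps in a row in expectation, and each step is a slip with conditional probability at most $\lambda/2$. Hence
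$$\mathbb E R\le\lambda\bigl(H_\gamma(x,y)+\gamma\bigr)\le2\gamma .$$
This is the only place where the substitutions enter.

Put $\xi_t=\delta_{t+1}-\delta_t$ and $M_t=\sum_{0\le s<t}\mathrm{sgn}(Z_s)\,\xi_s$, with $\mathrm{sgn}(0)=1$. Then $M_t$ is a martingale which moves by $\pm1$ exactly at the slips. We have $|Z_t+\xi_t|=|Z_t|+\mathrm{sgn}(Z_t)\xi_t$, except when $Z_t=0$ and $\xi_t=-1$, in which case the left side is larger by $2$. Summing over the steps and using (1),
$$0\le|Z_t|\le\gamma+2R+M_t. \tag{2}$$

Let $A=1000\gamma$. Let $T$ be the first time at which $M_t\in\{-A,200A\}$, or the end of the walk if there is no such time. By optional stopping $\mathbb E M_T=0$, so $\Pr(M_T=200A)\le1/201$. Since $(M_T+A)(200A-M_T)\ge0$, we also have $\mathbb E M_T^2\le200A^2$.

Let $J_t$ and $m_t$ count the slips and mismatches before time $t$. Both $M_t^2-J_t$ and $J_t-\lambda m_t/2$ are martingales. Thus $\mathbb E J_T\le200A^2$ and $\mathbb E\lambda m_T\le400A^2$. By Markov's inequality, with probability at least $0.98$ all of the following hold:
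$$R\le400\gamma,\qquad M_T\ne200A,\qquad J_T\le4\cdot10^4A^2,\qquad\lambda m_T\le8\cdot10^4A^2 .$$
In this event (2) gives $M_t\ge-801\gamma>-A$ for all $t$, so $T$ is the end of the walk. This proves the bounds on $J$ and $m$. Finally, (1) and (2) give $|\delta_t|\le|Z_t|+\gamma\le201A$. ∎

## 5 The Sketch

We first build a sketch for one scale $D\in[1,2N]$. Until the end of Section 7.2, assume $\gamma\le N$ and $1/(100N)\le\epsilon\le1/10$. Let $\ell=\lceil C\log N\rceil$ for a large constant $C$, and set
$$\lambda=\min\Bigl(1,\frac\gamma D\Bigr),\qquad \pi=\min\Bigl(1,\frac{\ell\gamma}{\epsilon D}\Bigr),\qquad \rho=\min\Bigl(1,\frac{\ell\gamma}{\epsilon^2D}\Bigr),$$
$$W=(C_0+1)\gamma,\qquad B=4W+\ell,\qquad L=B\cdot2^{\lceil\log_2N\rceil}.$$

Run the walk for $L+B$ steps. A *block* is a time interval $[jB,(j+1)B)$ with $-1\le j\le L/B$. The walk is *good* if the conclusions of Lemma 4.1 hold and $p$ advances by more than $W$ in every block.

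By Hoeffding's inequality, $p$ advances by less than $B/4$ in a given block with probability at most $e^{-B/8}$. Therefore, if $H_\gamma(x,y)\le D$, the walk is good with probability at least $0.97$. A good walk has $p_L\ge N$, and
$$J=O(\gamma^2),\qquad\lambda m=O(\gamma^2),\qquad \pi m=\tilde O(\gamma^2/\epsilon),\qquad\rho m=\tilde O(\gamma^2/\epsilon^2). \tag{3}$$

### 5.1 A stable code

We will have to store the cost of an alignment as a function of the number of indels allowed. The cost may be approximated, but the number of indels must stay exact. Recording where the function crosses each of a list of thresholds would be concise. It would not be stable, since a small perturbation can move the crossing points. We record the large drops over dyadic intervals instead.

**Lemma 5.1** *Let $n\le\gamma$, and let $\theta$ be uniform in $[0,1)$. Every nonincreasing $f:\{0,\dots,n\}\to\{0,\dots,L\}$ has a code, depending on $\theta$, which consists of $n+1$ fields of $O(\log N)$ bits and has the following properties.*

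1. *Only $\tilde O(1/\epsilon)$ fields are nonempty.*
2. *The code determines a function $\tilde f$ with $|\tilde f(j)-f(j)|\le4\epsilon\,(f(j)+D/\gamma)$ for all $j$.*
3. *If $|f-f'|\le\mu$ everywhere, for an integer $\mu\ge0$, then the codes of $f$ and $f'$ differ in $\tilde O(\lambda\mu/\epsilon^2)$ fields in expectation.*

*Proof:* Let $\nu=\lfloor\log_2\gamma\rfloor+1$ and
$$F(j)=\frac\nu\epsilon\ln\Bigl(1+\frac{\gamma f(j)}D\Bigr).$$
This function is nonincreasing, nonnegative and $\tilde O(1/\epsilon)$. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared, and let $d_j=F(j^-)-F(j)$. The code is
$$u_0=\lfloor F(0)+\theta\rfloor,\qquad u_j=\lfloor\max(d_j-1,0)+\theta\rfloor\quad(j\ge1).$$
For $j\ge1$, the field is declared empty if $u_j=0$.

Call $j$ a *candidate* if $j=0$ or $d_j>1$. Only candidates can be nonempty, and being a candidate does not depend on $\theta$. Among indices with the same lowest nonzero digit, the intervals $[j^-,j]$ are disjoint, so their drops $d_j$ sum to at most $F(0)$. There are thus at most $1+\nu F(0)=\tilde O(1/\epsilon)$ candidates. This proves the first property.

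To decode, subtract from $u_0$ the values $u_i$ for the nonzero indices $i$ in the chain $j,j^-,(j^-)^-,\dots$. There are at most $\nu$ of these, and $|u_i-d_i|\le2$ for each. The result $\tilde F(j)$ is therefore within $2\nu+1\le3\nu$ of $F(j)$. Put $\tilde f(j)=(D/\gamma)(e^{\epsilon\tilde F(j)/\nu}-1)$. Its error is at most $(e^{3\epsilon}-1)(f(j)+D/\gamma)$, which gives the second property.

For the third, we may assume $\mu\ge1$. We have $|F-F'|\le\nu\gamma\mu/(\epsilon D)$ everywhere. For real $z,z'$, the probability that $\lfloor z+\theta\rfloor\ne\lfloor z'+\theta\rfloor$ is at most $|z-z'|$. So each field differs with probability at most
$$\min\Bigl(1,\frac{2\nu\gamma\mu}{\epsilon D}\Bigr)\le\frac{2\nu\lambda\mu}\epsilon .$$
Only the candidates of $f$ and of $f'$ can differ, and the bound follows. ∎

We treat $F$ and $\theta$ as real numbers. Rounding them down to multiples of $N^{-c}$, for a large constant $c$, affects none of the three properties.

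### 5.2 Red and green nodes

Using shared randomness, declare each step *probed* with probability $\pi$, and *sampled* with probability $\rho$. All these choices are independent of each other, of the walk and of $\theta$. One value of $\theta$ is used for all codes.

Build a complete binary tree whose leaves are the blocks in $[0,L)$, and identify each node with its time interval. The *signature* of a node $v$ for $x$ lists, for each step $r\in v$, the bit $p_{r+1}-p_r$, together with the letter $x[p_r]$ if $r$ is probed. Here and below, the definition for $y$ uses $q$ in place of $p$.

A node is *red* if its signatures for $x$ and $y$ differ, and *green* otherwise. Thus a node is red exactly when it contains a slip or a probed mismatch, and the father of a red node is red. The encoders do not know the colors.

Write the signature as a list of numbers $(c_r)_{r\in v}$, and let its *fingerprint* be $\sum_{r\in v}c_rz^r$. The sum is taken modulo a sufficiently large prime of size $N^{O(1)}$, and $z$ is an independent shared random residue. With probability at least $0.99$, the two fingerprints differ at every red node.

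For $v=[s,t)$ and $|b|,|b'|\le W$, let $T_x(v,b,b',g)$ be the least cost of a path *of the pair $(x,x)$* from $(p_s,b)$ to $(p_t,b')$ which has at most $g$ indels and stays in the diagonals $[-W,W]$. It is finite exactly when $g\ge|b-b'|$ and $b-b'\le p_t-p_s$, and it is then at most $L$.

The *record* of $v$ for $x$ has the following fields.

1. The fingerprint of $v$.
2. For each $|b|\le W$, the *count* $A_x(v,b)$ of sampled steps $r\in v$ at which $p$ advances and $x[p_r]\ne x[p_r+b]$.
3. For each $b,b'$, the code of the function $j\mapsto T_x(v,b,b',|b-b'|+j)$, where $0\le j\le\gamma-|b-b'|$. These fields are empty if $T_x(v,b,b',\gamma)=\infty$.
4. If $v$ is a leaf: the bit $p_{r+1}-p_r$ for each $r\in v$, and the *letter pair* $(x[p_r],x[p_r+b])$ for each sampled $r\in v$ and each $|b|\le W$.

Every field has a fixed place, the same for all sequences. By Lemma 5.1, a record has $\tilde O(\gamma^2/\epsilon)$ nonempty fields.

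**Algorithm 1: The sketch of $x$ at scale $D$**

1. Run the walk and compute the record of every node.
2. Tag each nonempty field of each non-root node with the fingerprint of that node's father. Empty fields stay empty.
3. Let $V_x$ be the vector of all these fields.
4. Output $|x|$, the nonempty fields of the root's record, and the summary of $V_x$ from Fact 2.2.

The vector $V_x$ has length and alphabet size $N^{O(1)}$. In the last step we use the capacity $K=\tilde O(\gamma^4/\epsilon^2)$ supplied by the next section.

## 6 The records differ in few places

**Lemma 6.1** *Given any good walk, the expected number of places in which $V_x$ and $V_y$ differ is $\tilde O(\gamma^4/\epsilon^2)$.*

*Proof:* For $v=[s,t)$, let $v^+=[s-B,t+B)$, and let $\mu(v)$ be the number of mismatches in $v^+$. Call $v$ *steady* if $v^+$ contains no slip. A step lies in $v^+$ for at most three nodes of each level. Hence each level has at most $3J$ unsteady nodes, and
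$$\sum_v\mu(v)=O(m\log N). \tag{4}$$

Call a node *exceptional* if it is unsteady or has a red father. The expected number of red nodes on a level is at most $J+\pi m$. By (3), there are $\tilde O(\gamma^2/\epsilon)$ exceptional nodes in expectation. Each has $\tilde O(\gamma^2/\epsilon)$ nonempty fields, so together they contribute $\tilde O(\gamma^4/\epsilon^2)$ differences.

Any other node is steady and green, and has a green father. Its fingerprints, tags and pointer bits are the same for $x$ and $y$. It remains to bound the differences in the counts, codes and letter pairs of steady nodes.

Let $v=[s,t)$ be steady, with offset $\delta$, and put
$$U=\{\,i\in[p_s-W,\;p_t+W]:x[i]\ne y[i+\delta]\,\}.$$
The pointer advances by more than $W$ in each block, so it visits every site of this interval during $v^+$. A visit to a site of $U$ is a mismatch. Hence $|U|\le\mu(v)$.

*Counts.* If $A_x(v,b)\ne A_y(v,b)$, then some sampled step in $v$ advances from a row $i$ with $i\in U$ or $i+b\in U$. This has probability at most $2\rho\mu(v)$. The counts contribute $O(W\rho\mu(v))$ differences in expectation.

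*Letter pairs.* Let $v$ be a leaf. The first letters differ for at most $(2W+1)\mu(v)$ choices of $(r,b)$. The second letters differ only if $p_r+b\in U$, which allows at most $B\mu(v)$ choices. Only sampled steps have letter pairs, so the expected contribution is $O(B\rho\mu(v))$.

*Codes.* Adding $\delta$ to all rows is a bijection between the paths defining $T_x(v,b,b',g)$ and those defining $T_y(v,b,b',g)$. The cost of a match changes only if its row or its column is in $U$. Each row and column is matched at most once, so the finite entries of the two tables differ by at most $2\mu(v)$. By Lemma 5.1, the expected contribution is $\tilde O(W^2\lambda\mu(v)/\epsilon^2)$.

Summing with (4), these three contributions total
$$\tilde O\bigl(\gamma\rho m+\gamma^2\lambda m/\epsilon^2\bigr),$$
which is $\tilde O(\gamma^4/\epsilon^2)$ by (3). ∎

Take $K$ to be $100$ times the bound of the lemma, or the length of the vectors if that is smaller. Given a good walk, $V_x$ and $V_y$ then differ in at most $K$ places with probability at least $0.99$. The output of Algorithm 1 has $\tilde O(\gamma^4/\epsilon^2)$ bits.

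## 7 Estimating the Distance

The goal of this section is the following lemma.

**Lemma 7.1** *If $g\le\gamma$ and $H_g(x,y)\le D$, then with probability at least $0.9$ the sketches at scale $D$ give $H_g(x,y)$ within an additive error $11\epsilon D$.*

We assume that the walk is good, that the fingerprints distinguish all red nodes, and that $V_x,V_y$ differ in at most $K$ places. Since $H_\gamma\le H_g\le D$, these events hold together with probability at least $0.95$. If they fail, the decoder may return anything.

### 7.1 What the decoder knows

The decoder lists the differences between $V_x$ and $V_y$, and then descends from the root. Whenever it has both records of a node, it reads the node's color from the fingerprints.

If an internal node is red, the tags of its children differ between $x$ and $y$. Every field of a child that is nonempty for either sequence is then on the list, and every unlisted field is empty for both. So the decoder obtains both records of both children.

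The descent ends at the maximal green nodes and the red leaves. We call these *pieces*. They partition $[0,L)$, and we write them in order as $v_1,\dots,v_n$. All slips in $[0,L)$ lie in red leaves, whose pointer bits are known. The decoder therefore knows $\delta_t$ for $0\le t\le L$.

Call a row $i\in[0,p_L)$ *sampled* if the step at which $p$ leaves it is sampled, and let $S$ be the set of sampled rows. Given the walk and the probes, the pieces are fixed, and each row lies in $S$ independently with probability $\rho$. The *sampled cost* of a path of $(x,y)$ is the number of its costly rows in $S$, divided by $\rho$.

For a piece $v=[s,t)$, diagonals $\sigma,\sigma'\in[-\gamma,\gamma]$ and a budget $0\le e\le\gamma$, define a weight $w_v(\sigma,\sigma',e)$ as follows.

1. If $v$ is a red leaf, or if $e=0$, it is the least sampled cost of a path from $(p_s,\sigma)$ to $(p_t,\sigma')$ which has at most $e$ indels and stays in the diagonals $[-\gamma,\gamma]$.
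2. If $v$ is green with offset $\delta$ and $e\ge1$, it is the approximation of $T_y(v,\sigma-\delta,\sigma'-\delta,e)$ given by Lemma 5.1.

In both cases the weight is $\infty$ if there is no suitable path.

**Claim 7.2** *The decoder can compute all the weights.*

*Proof:* We have $|\sigma-\delta_r|\le W$ for all $|\sigma|\le\gamma$ and all steps $r$. In particular, the weights in the second case can be read from the record of $v$ for $y$.

In a red leaf, the decoder knows at which steps $p$ advances. For a sampled row $i=p_r$, the letter pairs give $x[i]$ and $y[i+\sigma]=y[q_r+\sigma-\delta_r]$ for every $|\sigma|\le\gamma$. Dynamic programming then gives the weights.

It remains to treat a green piece with $e=0$. The path follows a single diagonal $\sigma$. Put $b=\sigma-\delta$. The number of sampled costly rows is
$$A_y(v,b)+\sum_r\Bigl(\bigl[x[p_r]\ne y[q_r+b]\bigr]-\bigl[y[q_r]\ne y[q_r+b]\bigr]\Bigr),$$
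where the sum is over sampled mismatches $r\in v$ at which the pointers advance.

At a sampled mismatch, the letter pairs of $x$ and $y$ differ in their first letter for every $b$. All these pairs are therefore on the decoder's list, and the decoder recognizes such steps by the first letters. It tells whether the pointers advance at $r$ by evaluating the shared function $h_r$ at $x[p_r]$. So it can compute the sum. ∎

The decoder outputs
$$\tilde H=\min\sum_{j=1}^n w_{v_j}(\sigma_{j-1},\sigma_j,e_j), \tag{5}$$
where $\sigma_0=0$, $\sigma_n=\Delta$ and $\sum_je_j\le g$. This is another dynamic program.

### 7.2 Proof of Lemma 7.1

We need two more events. Given any good walk, each has probability at least $0.99$ when $C$ is large.

The first is that *every green node contains at most $\epsilon D/\gamma$ mismatches*. A node with more is green only if none of them is probed. This is impossible if $\pi=1$, and has probability at most $e^{-\ell}$ otherwise. There are $O(N)$ nodes.

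For the second, take any path from $(0,0)$ to $(p_L,\Delta)$ with at most $\gamma$ indels, and any set of at most $\gamma$ pieces. Let $E$ be the set of costly rows of the path outside these pieces. The event is that *every such $E$ satisfies*
$$\Bigl|\frac{|E\cap S|}\rho-|E|\Bigr|\le\epsilon\,(|E|+D). \tag{6}$$
This is trivial if $\rho=1$. Otherwise, condition on the probes as well. A path is determined by the rows and types of its indels, so there are $N^{O(\gamma)}$ sets $E$. By the Chernoff bound, each violates (6) with probability at most $2e^{-\epsilon^2\rho D/3}=2e^{-\ell\gamma/3}$. A union bound finishes the estimate.

All our events hold together with probability at least $0.9$. Assume that they do, and write $H=H_g(x,y)$.

In a green piece with offset $\delta$, the map $(i,\sigma)\mapsto(i+\delta,\sigma-\delta)$ is a bijection from paths of $(x,y)$ across the piece to paths of $(y,y)$ across it. It preserves columns and indels. The cost of a match in row $i$ changes only if $x[i]\ne y[i+\delta]$. By the first event, *corresponding paths differ in cost by at most $\epsilon D/\gamma$.*

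*Upper bound.* By Claim 2.1, there is a path of cost $H$ from $(0,0)$ to $(p_L,\Delta)$ with at most $g$ indels. Cut it at the boundaries of the pieces. Let its $j$th part have cost $c_j$ and $e_j$ indels, and use these budgets and the boundary diagonals in (5).

At most $\gamma$ green pieces have $e_j\ge1$. For each of them the table entry is at most $c_j+\epsilon D/\gamma$. By Lemma 5.1, the weight is at most $(1+4\epsilon)c_j+6\epsilon D/\gamma$. Let $E$ be the set of costly rows in the other pieces. The weights of those pieces total at most $|E\cap S|/\rho$, which is at most $(1+\epsilon)|E|+\epsilon D$ by (6). Hence
$$\tilde H\le(1+4\epsilon)H+7\epsilon D\le H+11\epsilon D .$$

*Lower bound.* Take a minimizer of (5). In each green piece with $e_j\ge1$, choose the path of $(x,y)$ corresponding to a path that attains the table entry. In every other piece, choose a path that attains the weight. Let these paths have true costs $c_j$. They concatenate to a path with at most $g$ indels, so $\sum_jc_j\ge H$ by Claim 2.1.

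Each of the at most $\gamma$ green pieces with $e_j\ge1$ has weight at least $(1-4\epsilon)c_j-5\epsilon D/\gamma$. With $E$ defined as before for the new path, the other weights total $|E\cap S|/\rho\ge(1-\epsilon)|E|-\epsilon D$. Hence
$$\tilde H\ge(1-4\epsilon)H-6\epsilon D\ge H-10\epsilon D. \qquad∎$$

### 7.3 Proof of Theorem 1.1

If $\gamma>N$ or $\epsilon<1/N$, the sequence itself is a small enough sketch. Otherwise, for each $D=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, store $O(\log(N/\eta))$ independent outputs of Algorithm 1 with accuracy $\epsilon/100$. At each scale, use the median of the estimates. With probability at least $1-\eta$, the median is within $0.11\epsilon D\le D/16$ of $H_g$ for all $g\le\gamma$ and all scales $D\ge H_g$.

If $g<|\Delta|$, output $\infty$. Otherwise start at the largest scale, where $H_g\le D$, and repeat the following step.

1. If the median is at least $D/4$, output it. Then $H_g\ge3D/16$, so the error is at most $\epsilon H_g$.
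2. If it is smaller, then $H_g<D/2$. Move to scale $D/2$, or output $0$ if $D=1$.

Only scales with $D\ge H_g$ are consulted, so the output meets the guarantee. All steps take polynomial time.

Finally, consider the encoder's memory. The data of a leaf depends on $O(B)$ consecutive letters. The fingerprint and counts of a father are sums of those of its children. Its exact table is obtained from theirs by minimizing over the middle diagonal and the division of the indel budget.

It therefore suffices to keep records and exact tables for $O(1)$ nodes on each level, and an exact table has $O(\gamma^3)$ entries. When a father is complete, its children's records are tagged, added to the summary and discarded. All copies of Algorithm 1 run side by side in one pass, within the stated memory. ∎

## 8 Embedding Weighted Edit Distance

We prove Theorem 1.2. Run the walk with $\lambda=1/a$ for $200N$ steps, and let $f(x)=(x[p_t])_{0\le t<200N}$. Then $H_0(f(x),f(y))=m$.

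*Upper bound.* If $k\ge1/100$, put $\gamma=\lceil k\rceil\le100k$. Then $\lambda H_\gamma(x,y)\le\gamma$, and Lemma 4.1 gives $m/a=O(k^2)$ with probability at least $0.98$.

If $k<1/100$, the optimal alignment has no indels, and $x,y$ differ in exactly $ak$ rows. The pointer $p$ spends at most $2ak$ steps in these rows in expectation. The first slip can only occur at such a step, so a slip occurs with probability at most $k$. In the absence of slips, every mismatch is such a step. By Markov's inequality, $m/a\le200k$ with probability at least $0.98$.

*Lower bound.* By Markov's inequality, $p_{200N}\ge N$ with probability at least $0.99$. The pointers trace a path with $J$ indels and cost at most $m$. At most $J$ more indels return it to diagonal $0$. Claim 2.1 then gives $k\le2J+m/a$.

Successive mismatches are slips independently, each with probability $\lambda/2$. For the partial sums $S_j$ of i.i.d. nonnegative variables, the maximal inequality for averages states that $\Pr(\sup_jS_j/j>u)\le\mathbb E S_1/u$. So $J\le50\lambda m$ with probability at least $0.99$, and then $k\le101\,m/a$. ∎

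## 9 Lower Bounds

We prove Proposition 1.3. A sketching scheme gives a one-way protocol with shared randomness: the holder of $x$ sends its sketch to the holder of $y$.

For $n$-bit strings, distinguishing Hamming distance at most $n/2-\sqrt n$ from distance at least $n/2+\sqrt n$ needs $\Omega(n)$ bits of one-way communication [JKS08]. With $n=\lfloor\epsilon^{-2}\rfloor$, testing whether $\hat H_0<n/2$ distinguishes the two cases. This gives $\Omega(\epsilon^{-2})$.

Letting a receiver learn a bit of its choice from a string $z\in\{0,1\}^\gamma$ needs $\Omega(\gamma)$ bits of one-way communication [KNR99]. Let $x$ consist of the $\gamma$ letters $(1,z_1),\dots,(\gamma,z_\gamma)$, and let $y$ be the single letter $(i,1)$. Then $H_{\gamma-1}(x,y)=1-z_i$, and a multiplicative approximation reveals $z_i$. This gives $\Omega(\gamma)$. ∎
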